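# A short proof of the feature space theorem for learning the kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

Micchelli and Pontil showed that learning a kernel among the mixtures of a compact family of kernels is equivalent to regularization in the dual of a space of continuous Hilbert-valued functions, and that one finitely supported measure solves both problems. We give a short proof of the complete theorem. It rests on one unconstrained maximization in $\mathbb{R}^m$, where $m$ is the number of data, and the only result of convexity theory that it quotes is Carathéodory's theorem. The proof also covers singular kernel matrices.

## 1 Introduction

The subject of this paper is the choice of a kernel from a convex set $\mathcal K$ by regularization. Given inputs $x_1,\dots,x_m$, one considers the variational problem

$$\inf\left\{q\big((f(x_1),\dots,f(x_m)),\|f\|_K^2\big) : f\in\mathcal H_K,\ K\in\mathcal K\right\},\tag{1.1}$$

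where $\mathcal H_K$ is the Hilbert space with reproducing kernel $K$. The function $q$, which need not be convex, weighs the fit of $f$ against its norm. Micchelli and Pontil [11, Theorem 2.1] proved that, for the mixtures of a continuously parameterized compact family, (1.1) has the same value as a regularization problem in a dual Banach space. They also described a sparse solution of each problem. Their proof uses weak\* compactness, minimal norm interpolation, and a saddle point theorem quoted from their earlier paper [10].

Parts of this theorem appear in several fields. In machine learning, finite families were studied in [4, 9], and optimal mixtures of at most $m+2$ and $m+1$ kernels were found in [10] and [1], respectively. In statistics, the interpolation form of (1.1) is the $c$-optimal design problem, solved geometrically by Elfving [8] for matrices of rank one and in [7, 15] for higher rank. In inverse problems and neural networks, sparse solutions are supplied by representer theorems for convex penalties [3, 5, 6, 16]. We know of no published proof of the whole statement other than that of Micchelli and Pontil.

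Section 2 states the theorem, and Section 3 illustrates it. The proof is in Section 4. In Section 5 we compare it with the original and with the proofs that can be assembled from the work above, and we identify what it borrows. Section 6 is a summary.

The simplification comes from the order of the argument. The theorem asks for a measure carried by the points where a certain function has maximal norm. We look for the measure on the *whole* parameter space, which requires only the expansion of a square. Homogeneity then forces the measure onto those points.

## 2 Main result

We keep the notation of [11], with $\mathbb N_m=\{1,\dots,m\}$ and $(c,d)$ for the inner product of $c,d\in\mathbb R^m$.

### 2.1 Mixtures of kernels

Let $\mathcal X$ be a set, $\Theta$ a nonempty compact Hausdorff space, and $\mathcal W$ a real Hilbert space. The space $C(\Theta,\mathcal W)$ of continuous maps from $\Theta$ to $\mathcal W$ has the norm

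$$\|\Psi\|_\infty=\max_{\theta\in\Theta}\|\Psi(\theta)\|_{\mathcal W},$$

and $C^*(\Theta,\mathcal W)$ denotes its dual. A feature map $\Phi:\Theta\times\mathcal X\to\mathcal W$, continuous in its first argument, determines the kernels

$$G(\theta)(x,x')=\langle\Phi(\theta,x),\Phi(\theta,x')\rangle_{\mathcal W}.$$

With $\mathcal M(\Theta)$ the set of probability measures on $\Theta$, their mixtures form the set

$$\mathcal K(\mathcal G)=\left\{\int_\Theta G(\theta)\,dp(\theta):p\in\mathcal M(\Theta)\right\}.$$

Fix inputs $\mathbf x=\{x_j:j\in\mathbb N_m\}\subseteq\mathcal X$. For a kernel $K$, put $K_j=K(x_j,\cdot)$ and let $K_{\mathbf x}$ be the matrix $(K(x_i,x_j))_{i,j\in\mathbb N_m}$. The corresponding matrix of $G(\theta)$ is written $G_{\mathbf x}(\theta)$. The reproducing property [2] says that $f(x_j)=\langle f,K_j\rangle_K$ for $f\in\mathcal H_K$.

As in [11], we assume that the functions $\Phi_j=\Phi(\cdot,x_j)$, $j\in\mathbb N_m$, are linearly independent. We do not need the stronger assumption, also made there, that every $G_{\mathbf x}(\theta)$ is positive definite.

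### 2.2 The two regularization problems

**Definition 2.1.** *A function $q:\mathbb R^m\times\mathbb R_+\to\mathbb R$ is acceptable if*

1. *it is lower semicontinuous;*
2. *for each $\lambda>0$, the coordinate $t$ is bounded on the set $\{(v,t):q(v,t)\le\lambda\}$;*
3. *$q(v,t)$ is nondecreasing in $t$ for each $v$.*

Write $I_{\mathbf x}f=(f(x_j):j\in\mathbb N_m)$ and $D_{\mathbf x}L=(L(\Phi_j):j\in\mathbb N_m)$. The kernel problem and the feature space problem are

$$E_G=\inf\left\{q(I_{\mathbf x}f,\|f\|_K^2):K\in\mathcal K(\mathcal G),\ f\in\mathcal H_K\right\},\tag{2.1}$$

$$V_\Phi=\inf\left\{q(D_{\mathbf x}L,\|L\|^2):L\in C^*(\Theta,\mathcal W)\right\}.\tag{2.2}$$

If a pair $K,f$ attains (2.1), we call $K$ an optimal kernel and $f$ an optimal function. A functional attaining (2.2) is an optimal linear functional.

The continuity of $\Phi_j$ is what makes (2.2) meaningful. In [11] it is inferred from the continuity of $G$. We have listed it as a hypothesis because multiplying $\Phi$ by a discontinuous sign depending on $\theta$ leaves $G$ unchanged.

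**Theorem 2.1** (Micchelli and Pontil). *If $q$ is acceptable, then $E_G=V_\Phi$. Furthermore, there are a vector $\hat c\in\mathbb R^m$ and a measure $\hat p\in\mathcal M(\Theta)$ supported on at most $m+1$ points such that, with $\hat\Gamma=\sum_{j\in\mathbb N_m}\hat c_j\Phi_j$, the formulas*

$$\hat K=\int_\Theta G(\theta)\,d\hat p(\theta),\qquad \hat f=\sum_{j\in\mathbb N_m}\hat c_j\hat K_j,\qquad \hat L(\Psi)=\int_\Theta\langle\hat\Gamma(\theta),\Psi(\theta)\rangle_{\mathcal W}\,d\hat p(\theta)\tag{2.3}$$

*define an optimal kernel, an optimal function and an optimal linear functional. Every atom $\theta$ of $\hat p$ satisfies*

$$\|\hat\Gamma(\theta)\|_{\mathcal W}=\|\hat\Gamma\|_\infty=\|\hat L\|.\tag{2.4}$$

Taking $\Psi=\Phi(\cdot,x)$ in (2.3) gives $\hat f(x)=\hat L(\Phi(\cdot,x))$, so the two solutions make the same prediction at every $x\in\mathcal X$.

## 3 Examples: finitely many kernels and single features

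Two special cases are singled out in [11]. Neither is needed for the proof.

When $\Theta=\mathbb N_n$, a functional is a vector $w\in\mathcal W^n$ with norm $\sum_r\|w_r\|_{\mathcal W}$. Theorem 2.1 identifies learning a convex combination of $n$ kernels with regularization by this norm. An optimal vector is $\hat w_r=\hat p(\{r\})\hat\Gamma(r)$.

When $\mathcal W=\mathbb R$, problem (2.2) is total variation regularization of a signed measure, and $\hat L$ places the mass $\hat p(\{\theta\})\hat\Gamma(\theta)$ at each atom $\theta$. Here $G_{\mathbf x}(\theta)$ has rank at most one. For $m\ge2$ this case therefore lies outside the saddle point theorem used in [11, Section 6], which assumes positive definiteness. The proof below covers it without change.

**Example 3.1.** Let $\mathcal X=\Theta=\mathbb N_m$, $x_j=j$ and $\mathcal W=\mathbb R$. Let $\Phi(\theta,x)$ be $1$ if $\theta=x$ and $0$ otherwise, and take $q(v,t)=\sum_j(v_j-1)^2+t$. For the mixture with weights $\lambda_j$, minimizing over $f$ gives $\sum_j(1+\lambda_j)^{-1}$. By strict convexity and symmetry, the only optimal weights are $\lambda_j=1/m$, so $m$ atoms are necessary. In this case $\hat c_j=m/(m+1)$, $\hat w_j=1/(m+1)$, and $E_G=V_\Phi=m^2/(m+1)$.

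## 4 Proof of the main result

Carathéodory's theorem [14, Theorem 17.1] states that each point of the convex hull of a set $S\subseteq\mathbb R^m$ is a convex combination of at most $m+1$ points of $S$. In particular, the convex hull of a compact set is compact. We use the following standard consequence.

**Lemma 4.1.** *Let $S\subseteq\mathbb R^m$ be nonempty and compact, and let $v\in\mathbb R^m$. If $(d,v)\le\max_{s\in S}(d,s)$ for all $d\in\mathbb R^m$, then $v$ is a convex combination of at most $m+1$ points of $S$.*

**Proof.** Let $z$ be the point of the convex hull of $S$ nearest to $v$, and put $d=v-z$. Then $(d,s)\le(d,z)$ for all $s\in S$. The hypothesis gives $(d,v)\le(d,z)$, so $d=0$, and Carathéodory's theorem applies. ■

For $c,v\in\mathbb R^m$ define

$$\Gamma_c=\sum_{j\in\mathbb N_m}c_j\Phi_j,\qquad J_v(c)=2(c,v)-\|\Gamma_c\|_\infty^2.$$

By the definition of $G$,

$$\langle\Gamma_c(\theta),\Gamma_d(\theta)\rangle_{\mathcal W}=(d,G_{\mathbf x}(\theta)c).\tag{4.1}$$

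Hence every mixture $K=\int_\Theta G\,dp$ satisfies

$$\Big\|\sum_{j\in\mathbb N_m}c_jK_j\Big\|_K^2=(c,K_{\mathbf x}c)=\int_\Theta\|\Gamma_c(\theta)\|_{\mathcal W}^2\,dp(\theta)\le\|\Gamma_c\|_\infty^2.\tag{4.2}$$

**Lemma 4.2.** *For every $v\in\mathbb R^m$ there are a vector $c\in\mathbb R^m$ and a convex combination $K$ of at most $m+1$ kernels $G(\theta)$ such that*

$$K_{\mathbf x}c=v\qquad\text{and}\qquad(c,v)=\|\Gamma_c\|_\infty^2.\tag{4.3}$$

**Proof.** By linear independence, $c\mapsto\|\Gamma_c\|_\infty$ is a norm. So the continuous function $J_v$ tends to $-\infty$ at infinity and has a maximizer $c$. For $d\in\mathbb R^m$ and $\varepsilon>0$,

$$2\varepsilon(d,v)\le\|\Gamma_c+\varepsilon\Gamma_d\|_\infty^2-\|\Gamma_c\|_\infty^2\le2\varepsilon\max_{\theta\in\Theta}(d,G_{\mathbf x}(\theta)c)+\varepsilon^2\|\Gamma_d\|_\infty^2.\tag{4.4}$$

The first inequality is $J_v(c+\varepsilon d)\le J_v(c)$. For the second, expand $\|\Gamma_c(\theta)+\varepsilon\Gamma_d(\theta)\|_{\mathcal W}^2$ using (4.1), and bound each of the three terms by its maximum over $\Theta$.

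Divide by $2\varepsilon$ and let $\varepsilon\to0$. Lemma 4.1, applied to the compact set $\{G_{\mathbf x}(\theta)c:\theta\in\Theta\}$, gives the first equation in (4.3). The second holds because $J_v(sc)=2s(c,v)-s^2\|\Gamma_c\|_\infty^2$ is maximal over $s\in\mathbb R$ at $s=1$. ■

**Proof of Theorem 2.1.** We compare both problems with the minimization of $q$ on the closed set

$$Z=\{(v,t)\in\mathbb R^m\times\mathbb R_+:J_v(c)\le t\ \text{ for all }c\in\mathbb R^m\}.$$

*The minimum on $Z$ exists.* Fix $\lambda>\max\{0,q(0,0)\}$. The set $Z\cap\{q\le\lambda\}$ contains the origin and is closed by property 1. On it, $t$ is bounded by property 2. So is $v$, because taking $c$ to be plus or minus the $j$th unit vector gives $2|v_j|\le t+\|\Phi_j\|_\infty^2$. The set is thus compact, and by lower semicontinuity $q$ attains its minimum over $Z$ at some point $(\hat v,\hat t)$.

*It is a lower bound for both problems.* Let $L\in C^*(\Theta,\mathcal W)$, $K\in\mathcal K(\mathcal G)$ and $f\in\mathcal H_K$. For every $c$ we have, using (4.2) in the second line,

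$$\begin{aligned}(c,D_{\mathbf x}L)&=L(\Gamma_c)\le\|L\|\,\|\Gamma_c\|_\infty,\\ (c,I_{\mathbf x}f)&=\Big\langle f,\sum_jc_jK_j\Big\rangle_K\le\|f\|_K\,\|\Gamma_c\|_\infty.\end{aligned}$$

Since $2ab-b^2\le a^2$, the points $(D_{\mathbf x}L,\|L\|^2)$ and $(I_{\mathbf x}f,\|f\|_K^2)$ lie in $Z$. Hence $E_G$ and $V_\Phi$ are both at least $q(\hat v,\hat t)$.

*Both problems attain it.* Apply Lemma 4.2 to $\hat v$ to obtain $\hat c$ and $\hat K=\int_\Theta G\,d\hat p$. Define $\hat\Gamma$, $\hat f$ and $\hat L$ as in the theorem. By (4.1)–(4.3),

$$I_{\mathbf x}\hat f=D_{\mathbf x}\hat L=\hat K_{\mathbf x}\hat c=\hat v$$

and

$$\|\hat f\|_{\hat K}^2=\hat L(\hat\Gamma)=\int_\Theta\|\hat\Gamma(\theta)\|_{\mathcal W}^2\,d\hat p(\theta)=(\hat c,\hat v)=\|\hat\Gamma\|_\infty^2=J_{\hat v}(\hat c)\le\hat t.\tag{4.5}$$

In (4.5) the mean of $\|\hat\Gamma(\theta)\|_{\mathcal W}^2$ equals its maximum, so the maximum is attained at every atom of $\hat p$. The Cauchy–Schwarz inequality gives $\|\hat L\|\le\|\hat\Gamma\|_\infty$, and equality holds because $\hat L(\hat\Gamma)=\|\hat\Gamma\|_\infty^2$. This proves (2.4).

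Thus $\hat f$ and $\hat L$ both have data $\hat v$ and squared norm at most $\hat t$. By property 3, each gives $q$ a value of at most $q(\hat v,\hat t)$. Therefore $\hat K$, $\hat f$ and $\hat L$ are optimal, and $E_G=V_\Phi=q(\hat v,\hat t)$. ■

The argument gives slightly more. The bound $m$ below is classical for scalar measures (see the history in [5]), and Example 3.1 shows that it cannot be lowered.

**Proposition 4.1.** *Theorem 2.1 holds without the linear independence of the $\Phi_j$, and with $m$ in place of $m+1$.*

**Proof.** Independence was used only to find a maximizer of $J_{\hat v}$. Let $N=\{d:\Gamma_d=0\}$. For $d\in N$ and all real $s$ we have $2s(d,\hat v)=J_{\hat v}(sd)\le\hat t$, so $(d,\hat v)=0$. Hence $J_{\hat v}$ is invariant under translation by $N$. It has a maximizer because $c\mapsto\|\Gamma_c\|_\infty$ is a norm on $N^\perp$.

If $\hat c=0$, then $\hat v=0$ and any single kernel $G(\theta)$ satisfies (4.3). Otherwise, by (2.4) and (4.1), the vectors $G_{\mathbf x}(\theta)\hat c$ belonging to the atoms lie in the hyperplane $\{z:(\hat c,z)=\|\hat\Gamma\|_\infty^2\}$, which has dimension $m-1$. Carathéodory's theorem in this hyperplane writes $\hat v$ as a convex combination of at most $m$ of them. The new mixture satisfies (4.3), which is all that the proof of the theorem requires of it. ■

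## 5 Relation to other proofs

**The original proof.** In [11, Section 6], the inequality $E_G\ge V_\Phi$ is proved by replacing a minimizer in each $\mathcal H_K$ with a minimal norm interpolant and converting that interpolant into a functional. The reverse inequality starts from a minimizer given by weak\* compactness. It then takes the measure, the number of its atoms and their extremal property from a quoted theorem [11, Theorem 6.1]. In our proof, Lemma 4.2 does the work of that theorem, and the set $Z$ handles existence and both inequalities together.

The closest ancestor of Lemma 4.2 is the argument of [1, 10], whose scalar version is written out in [11, Proposition 4.1]. It follows the classical characterization of best uniform approximations [13]. One minimizes $\|\Gamma_c\|_\infty$ on a hyperplane, invokes the formula for the directional derivative of a maximum over its extremal set, shows by separation that a line meets a convex hull, applies Carathéodory's theorem, and determines a scale factor.

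We keep the first variation and Carathéodory's theorem. Because $J_v$ is unconstrained, there is no line and no scale factor. Because the maximum in (4.4) runs over all of $\Theta$, the derivative formula is replaced by a term-by-term bound.

**Elfving's method.** The shortest alternative route to Lemma 4.2 that we know adapts [7, 8, 15]. One forms the convex hull of the ellipsoids

$$\{(\langle w,\Phi_j(\theta)\rangle_{\mathcal W}:j\in\mathbb N_m):\|w\|_{\mathcal W}\le1\},\qquad\theta\in\Theta,$$

proves it compact, rescales $v\ne0$ to its boundary, and chooses a supporting hyperplane there. Carathéodory's theorem then gives atoms, each carrying an auxiliary vector $w$. These vectors are identified through the equality case of the Cauchy–Schwarz inequality, as in the proof of [7, Theorem 3.3], and the scaling is undone.

Lemma 4.2 works directly with the vectors $G_{\mathbf x}(\theta)c$, so its convex combination is already the equation $K_{\mathbf x}c=v$. The ellipsoids, the auxiliary vectors, the rescaling and the separate case $v=0$ all disappear.

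**Abstract representer theorems.** The results of [5, 6] give a solution of a problem such as (2.2) as a combination of extreme points of the dual unit ball. For convex losses, [16] gives the norming function $\hat\Gamma$ through the Hahn–Banach theorem. These results apply far more widely than ours. To deduce Theorem 2.1 from them, however, one also needs weak\* compactness, a description of the extreme points of the unit ball of $C^*(\Theta,\mathcal W)$, and a passage back to kernels. About that dual space we use only the definition of its norm.

**Other borrowed ideas.** The function $J_v$ is the interpolation form of the usual dual objective in kernel learning [1, 4, 9], and $Z$ is the epigraph of twice the Fenchel conjugate of $\frac12\|\Gamma_c\|_\infty^2$. Taking the fitted values $v$ as the main variable is the viewpoint of Rifkin and Lippert [12]. The homogeneity step is the one that underlies the textbook description of the subgradients of a norm [14, Section 23]. Our contribution is the arrangement of these ideas in Section 4.

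## 6 Summary

We have proved the theorem of Micchelli and Pontil for every acceptable $q$, including the existence and form of the solutions, the bound on the number of atoms, and the extremal property (2.4). Both regularization problems reduce to minimizing $q$ on one closed subset of $\mathbb R^{m+1}$, and both solutions are read off from a maximizer of $J_{\hat v}$. Perturbing that maximizer produces the measure, and scaling it locates the atoms.

The proof does not say how to find $\hat v$ when $q$ is not convex, or how to maximize over $\Theta$ efficiently. Those questions depend on the particular loss and family of kernels.
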